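# Three Prices of Variable Selection in High-Dimensional Classification with Regular Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification from $n$ samples with $d$ features, $\log d\le n$. A known transform of the conditional probability is a sum of a fixed number $k$ of $\beta$-smooth functions, each of $r$ unknown coordinates. The features satisfy a strong density condition, and the noise exponent is $\alpha\ge0$. For $\beta>r/2$, $k\ge\max\{r,\lceil\alpha\beta\rceil\}+2$ and a sufficiently large, possibly diverging, noise constant, we determine the minimax excess misclassification risk up to constant factors. With a fixed noise constant it is $n^{-\beta(1+\alpha)/(2\beta+r)}+(\log d/n)^{s_*}$, where $s_*$ has three phases. In the middle phase $s_*=\beta(1+\alpha)/(2\beta+r-1)$. Thus, unlike in regression, selecting variables costs a nonparametric rate, in dimension $r-1$. For $\alpha\le1$ the lower bound holds with uniformly distributed features. This shows exactly how far the rate of Wang and Shang for deep network classifiers can be improved on such models, by any classifier.

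## 1. Introduction

A basic question in high-dimensional classification is how much accuracy is lost by not knowing which features matter. Let $Y\in\{-1,1\}$ have prior probabilities $\pi_p,\pi_q$, and let $X\in[0,1]^d$ have density $p$ given $Y=1$ and $q$ given $Y=-1$. Write $\theta=(p,q,\pi_p,\pi_q)$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$, and let $C^*$ be the Bayes classifier. A classifier $\widehat C$ built from $n$ iid copies of $(X,Y)$ has excess risk
$$\mathcal E_\theta(\widehat C)=\mathbb E\big[\,|2\eta(X)-1|\,\mathbb I\{\widehat C(X)\ne C^*(X)\}\big].$$
We seek the order of the minimax excess misclassification risk (MEMR), $\inf_{\widehat C}\sup_{\theta\in\Theta}\mathcal E_\theta(\widehat C)$.

For Gaussian classes with fixed sparsity, Cai and Zhang [5, 6] obtain the rate $\log d/n$, up to powers of $\log n$ in the quadratic case. Wang and Shang [14] replace Gaussianity by a modular structure of $\eta$ and a noise condition with exponent $\alpha$. Their examples are additive and interaction models. For $\beta$-smooth interactions of order $r$, their deep neural network (DNN) classifier has excess risk at most of order
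$$C_d\Big(\frac{\log^2n\,\log(nd)}{n}\Big)^{s_0},\qquad s_0=\frac{\beta(1+\alpha)}{\beta(2+\alpha)+r},\tag{1}$$
where $C_d$ is the noise constant. At the Gaussian value $\alpha=1$, this exponent stays below $2/3$ however smooth the model is. The two settings differ in the form of $\eta$, but also in the law of the features, which is arbitrary in [14]. We ask how much of the gap remains when the features are regular.

Existing results do not settle this. For fixed $d$, Audibert and Tsybakov [3] found the MEMR over Hölder classes, with and without a strong density assumption, and Zhang, Shi and Zhou [16] found it for compositional classes with arbitrary features. For diverging $d$, the squared-error regression rate is $n^{-2\beta/(2\beta+r)}+\log d/n$; see Yang and Tokdar [15], and Fan and Gu [8] for DNNs. The comparison inequality of [3] converts this into the classification bound
$$\big(n^{-2\beta/(2\beta+r)}+\log d/n\big)^{(1+\alpha)/(2+\alpha)}.\tag{2}$$
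The same power of $\log d/n$ arises in sparse logistic regression with worst-case designs [2]; see [1] for additive logistic classifiers.

Our main contribution is the exact MEMR under a strong density condition. Suppose that $\beta>r/2$, that the model has a fixed number $k\ge\max\{r,\lceil\alpha\beta\rceil\}+2$ of terms, and that $C_d$ is a large fixed constant. Then the MEMR has order
$$n^{-\frac{\beta(1+\alpha)}{2\beta+r}}+\Big(\frac{\log d}{n}\Big)^{s_*},\qquad
s_*=\begin{cases}\dfrac{1+\alpha}{2+\alpha},&\alpha\beta\le r-1,\\[3mm]
\dfrac{\beta(1+\alpha)}{2\beta+r-1},&r-1\le\alpha\beta\le\beta+r-1,\\[3mm]
\dfrac{\beta(1+\alpha)+1}{2\beta+r},&\alpha\beta\ge\beta+r-1.\end{cases}\tag{3}$$
No logarithmic factor is lost, and the theorems also cover diverging $C_d$. The first term is the rate of [3] in dimension $r$. The second and third phases of $s_*$ are, to our knowledge, new. They arise because an unknown variable can interact with $r-1$ known ones, which confine its effect to the region where the classes are hard to separate.

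Section 2.1 describes a classifier attaining (3), Section 2.2 states the results, and Section 3 contains the proofs.

## 2. A two-step classifier and its minimax optimality

### 2.1. The two-step classifier

Let $\mathcal C_r^\beta(K)$ consist of the functions on $[0,1]^r$ whose derivatives of order less than $\beta$ are bounded by $K$, and whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $K$. For $U\subseteq\{1,\dots,d\}$, put
$$\mathcal G_U=\Big\{x\mapsto\sum_{i=1}^kf_i(x_{S_i}):\ S_i\subseteq U,\ |S_i|=r,\ f_i\in\mathcal C_r^\beta(K)\Big\},\qquad\mathcal G=\mathcal G_{\{1,\dots,d\}}.$$
Fix a known, continuously differentiable link $\Lambda$ with $\Lambda'>0$ and $\Lambda(0)=1/2$. The model is $\eta=\Lambda(f)$ with $f\in\mathcal G$. For the logistic link, $f=\log(\pi_pp/\pi_qq)$.

Throughout, $n\ge2$, $d\ge2kr+3$ and $\log d\le n$. The letter $S$ always denotes a set of $r$ coordinates. Set
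$$\epsilon=n^{-\frac{\beta}{2\beta+r}},\qquad\rho=4(1+\alpha),\qquad\bar\lambda=\frac{\max\{\log d,\ n^{1/(\rho\beta)}\}}{n},\qquad\delta=\max\{\epsilon,\bar\lambda^{1/2}\}.$$

Divide $[0,1]$ into grid intervals of length $h=1/M$, and $[0,1]^S$ into the corresponding cells. For a cell $Q$ with lower corner $z$, let $\mathcal M_Q$ consist of the functions $\mathbb I\{x_S\in Q\}\prod_{j\in S}((x_j-z_j)/h)^{\gamma_j}$ with integers $\gamma_j\ge0$ and $\sum_j\gamma_j<\beta$. Put $Z=(1+Y)/2$. Given an empirical measure $P_n$, the *residual field* of $g\in\mathcal G$ is the step function on $[0,1]^S$ with values
$$\widehat\xi^{\,g}_S(Q)=1\wedge\Big(h^{-r}\max_{\phi\in\mathcal M_Q}\big|P_n[(Z-\Lambda(g))\phi]\big|\Big).$$

We measure fields in two ways. First, write $\xi\in\mathcal D(A)$ if for every $j\in S$ there are $a,b\ge0$ such that
$$|\xi|\le a+b,\qquad\sup_{z_{S\setminus j}}\Big(\int_0^1a^\rho\,dz_j\Big)^{1/\rho}\le A\delta,\qquad\int b^2\,dz\le A^2\bar\lambda.$$
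Second, let $W_j(x)$ be the union of the grid interval containing $x_j$ and its neighbors, and let $W_B(x)=\prod_{j\in B}W_j(x)$. For $B\subseteq S$ define
$$\langle\xi\rangle_B(x)=\Big(h^{-|B|}\int_{W_B(x)\times[0,1]^{S\setminus B}}\xi^2\,dz\Big)^{1/2},\qquad\|\xi\|_{U,x}=\sum_{S\subseteq U}\sum_{B\subseteq S}\langle\xi_S\rangle_B(x).$$

Take two disjoint subsamples of size $n'=\lfloor n/2\rfloor$, and a large constant $A$.

- **Step 1.** Use the first subsample and $M=\lceil\delta^{-1/\beta}\rceil$. Let $\widehat U$ be the lexicographically first set of $kr$ coordinates for which some $g\in\mathcal G_{\widehat U}$ has $\widehat\xi^{\,g}_S\in\mathcal D(A)$ for all $S$. If there is none, let $\widehat U=\{1,\dots,kr\}$.
- **Step 2.** Use the second subsample and $M=\lceil\epsilon^{-1/\beta}\rceil$. For each $x$, let $\widehat g_x$ be a measurable minimizer of $\|\widehat\xi^{\,g}\|_{\widehat U,x}$ over the compact set $\mathcal G_{\widehat U}$. Put $\widehat f(x)=\widehat g_x(x)$ and $\widehat C_n=\operatorname{sgn}\widehat f$.

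Fitting by making local residual averages small is an established idea; see Nemirovski [10] and Candès and Tao [7].

### 2.2. Minimax optimality in high dimensions

Let $\mu_j$ be the law of $X_j$, let $P_U$ be the law of $X_U$, and put $\mu_U=\bigotimes_{j\in U}\mu_j$.

**Assumption 1** (noise). $\mathbb P(|\eta(X)-1/2|\le t)\le C_dt^\alpha$ for all $t>0$.

**Assumption 2** (regular features). Each $\mu_j$ has density at most $\kappa$, and $\mu_j([x-u,x+u])\ge u/\kappa$ for all $x$ in its support and $0<u\le1$. Moreover, $\kappa^{-1}\mu_U\le P_U\le\kappa\mu_U$ whenever $|U|\le2kr$.

Assumption 2 is a version of the strong density assumption of [3] for low-dimensional marginals. As in [3], supports may have gaps. Fix $c\in(0,1/2)$ and let
$$\Theta=\{\theta:\ \eta=\Lambda(f)\text{ for some }f\in\mathcal G,\ \text{Assumptions 1 and 2 hold},\ c\le\pi_p\le1-c\}.$$
All constants, including those implicit in $\lesssim$, depend only on $\alpha,\beta,r,k,K,\kappa,c,\Lambda$. Put $\lambda=\log d/n$ and
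$$m(t)=\min\{1,C_dt^\alpha\},\qquad\tau(t)=\max\{m(t),t^{(r-1)/\beta}\},$$
$$\Psi(\lambda)=\sup_{0<t\le\lambda^{\beta/(2\beta+r)}}t\,m(t)\min\Big\{1,\frac{\lambda}{t^2\tau(t)}\Big\}.$$

**Theorem 2.1.** *Let $\alpha\ge0$, $\beta>0$, $\kappa\ge3$ and $k\ge\max\{r,\lceil\alpha\beta\rceil\}+2$. There are constants $C_0\ge1$ and $D_1>0$ such that, whenever $C_d\ge C_0$,*
$$\inf_{\widehat C}\sup_{\theta\in\Theta}\mathcal E_\theta(\widehat C)\ge D_1\{\epsilon\,m(\epsilon)+\Psi(\lambda)\}.$$
*The bound remains true if the coordinates of $X$ are required to be iid. If $\alpha\le1$, it remains true if $X$ is required to be uniform on $[0,1]^d$.*

**Theorem 2.2.** *Let $\alpha\ge0$, $\beta>r/2$ and $k\ge1$. There are constants $A$ and $D_2$ such that, whenever $C_d\ge1$,*
$$\sup_{\theta\in\Theta}\mathcal E_\theta(\widehat C_n)\le D_2\{\epsilon\,m(\epsilon)+\Psi(\lambda)\}.$$

To evaluate $\Psi$, first let $\alpha\beta\le\beta+r-1$. Then $m(t)/(t\tau(t))$ is nonincreasing, so the supremum is attained where $t^2\tau(t)=\lambda$. This gives
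$$\Psi(\lambda)=\min\Big\{\lambda^{1/2},\ C_d^{\frac1{2+\alpha}}\lambda^{\frac{1+\alpha}{2+\alpha}},\ C_d\,\lambda^{\frac{\beta(1+\alpha)}{2\beta+r-1}}\Big\}.$$
If $\alpha\beta>\beta+r-1$ and $C_d$ is fixed, the supremum is attained, up to a constant, at the right endpoint. These two cases yield (3).

*Comparison with earlier rates.* For smooth $\Lambda$, our model is a two-layer modular model in the sense of [14], with outer module $\Lambda(z_1+\dots+z_k)$. Take $\alpha=1$, $\beta=r=2$, $C_d$ fixed and $\log d\asymp n^{1/2}$. Then (1) gives $n^{-1/4}$ up to logarithms, and (2) gives $n^{-1/3}$. The MEMR is $n^{-2/5}$, whereas the Gaussian rate is $n^{-1/2}$.

*The price of non-Gaussianity.* For $\alpha=1$,
$$s_*=\frac{2\beta}{2\beta+\min\{\beta,r-1\}}.$$
Additive models keep the Gaussian selection cost $\log d/n$. Pairwise interactions raise it to $(\log d/n)^{2\beta/(2\beta+1)}$, even with uniform features. For $r\ge\beta+1$ it reaches $(\log d/n)^{2/3}$.

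*When the dimension starts to matter.* In the middle phase, the second term of (3) dominates once $\log d\gtrsim n^{1/(2\beta+r)}$. In regression the threshold is $n^{r/(2\beta+r)}$. For $r\ge2$ there is therefore a polynomial range of $\log d$ in which unknown variables are free for regression but costly for classification.

*Scope.* For $\alpha>1$ our lower bound uses supports with gaps. Some such device is needed when $\beta\ge1$, since $\eta$ then cannot cross $1/2$ in the interior of the support [3]. The classifier $\widehat C_n$ requires the fixed model parameters, but neither $C_d$ nor the law of $X$. It is not a DNN, and we do not claim that it is efficiently computable or that a trained DNN attains (3). We do not use the lower bound stated in [14].

The next result shows that Assumption 2 allows dependent features.

**Proposition 1.** *Suppose that, under both $p$ and $q$, the conditional density of each coordinate given all the others lies in $[1/\kappa_0,\kappa_0]$ on $[0,1]$. Then Assumption 2 holds with $\kappa=\kappa_0^{4kr}$.*

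This covers Gaussian classes truncated to the cube, provided the absolute row sums of the precision matrices and the entries of the mean vectors are bounded.

## 3. Proofs of Theorems 2.1 and 2.2

Below, $L,L'$ denote large constants that may change between occurrences. We often use $m(ut)\le u^\alpha m(t)$ for $u\ge1$, and $|\eta-1/2|\asymp|f|$.

### 3.1. Proof of Theorem 2.1

Call the numbers $1,1/2,1/4,\dots$ dyadic. Put $N=\max\{r,\lceil\alpha\beta\rceil\}$ and fix a dyadic mesh $h\le1/2$. Let $G$ be the union of the closed middle thirds of the grid intervals.

If $\alpha\le1$, let the coordinates of $X$ be iid uniform on $[0,1]$. If $\alpha>1$, let them be iid uniform on $G$. In the latter case, an interval of radius $u\le1$ about a point of $G$ has mass at least $3u$ if $u\le h/3$, and at least $\max\{h,u-2h\}\ge u/3$ otherwise. So Assumption 2 holds in both cases. Each grid interval has mass $h$, and its middle third has mass at least $h/3$.

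**The family.** Given a dyadic $v\in[h^N,1]$, choose dyadic $\ell_1,\dots,\ell_N\in[h,1]$ with product $v$, making $\ell_1,\ell_2,\dots$ successively as small as possible. Then
$$\prod_{i<r}\ell_i=\max\{v,h^{r-1}\}.\tag{4}$$
Let $\omega:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$, and equal to one on $[1/3,2/3]$. For a set $\mathcal A$ of cells in $[0,1]^r$, let
$$\chi_{\mathcal A}(y)=\sum_{Q\in\mathcal A}\prod_{i\le r}\omega\big((y_i-z_i(Q))/h\big),$$
where $z(Q)$ is the lower corner of $Q$. Its Hölder norm is $O(h^{-\beta})$, and on $G^r$ it is the indicator of $\bigcup\mathcal A$. For $S\not\ni N+1$, define
$$f(x)=\Phi(x)+t(1+x_{N+1})-4t\,\chi_{\mathcal A}(x_S),\qquad\Phi(x)=c_1\sum_{i\le N}(x_i-\ell_i)_+^\beta,\qquad t=c_2h^\beta.\tag{5}$$
There are $N+2\le k$ terms. Choose $c_1$ and then $c_2$ so small that $f\in\mathcal G$, $|\Lambda(f)-1/2|\le\min\{1/4,1/2-c\}$ and $4c_2\le c_13^{-\beta}$. The constraint on $\pi_p=\mathbb E\eta(X)$ then holds.

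On $\{\Phi=0\}$ we have $f\ge t$ where $\chi_{\mathcal A}=0$, and $f\le-2t$ where $\chi_{\mathcal A}=1$. For two members $f,f'$ of the family, the Kullback–Leibler divergence per observation is $O(\mathbb E(f-f')^2)$.

**The noise condition.** For $h\le u\le1$,
$$\mathbb P(\Phi\le c_1u^\beta)\le6^N\prod_{i\le N}\max\{\ell_i,u\}\le6^NVu^{\alpha\beta},\qquad V:=\max\{1,vh^{-\alpha\beta}\}.$$
For the second inequality, note that the logarithm of $u^{-\alpha\beta}\prod_i\max\{\ell_i,u\}$ is convex in $\log u$. It is therefore largest at $u=h$ or $u=1$. Consequently, for $s\ge t$,
$$\mathbb P(|f|\le s)\le\mathbb P(\Phi\le5s)\lesssim Vs^\alpha.$$

Now let $s<t$. If $\alpha\le1$, integrating first over $X_{N+1}$ gives
$$\mathbb P(|f|\le s)\le(2s/t)\,\mathbb P(\Phi\le5t)\lesssim Vst^{\alpha-1}\le Vs^\alpha.$$
If $\alpha>1$, then on $G^d$ we have $\chi_{\mathcal A}\in\{0,1\}$ and $\Phi\in\{0\}\cup[4t,\infty)$. Hence $|f|\ge t$ almost surely.

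Thus $\mathbb P(|\eta-1/2|\le s)\le C_0Vs^\alpha$ for all $s>0$, with a constant $C_0\ge1$. For $C_d\ge C_0$, the model (5) belongs to $\Theta$ as soon as
$$v\le\bar v:=\min\{1,C_dh^{\alpha\beta}/C_0\}.$$
Note that $\bar v\asymp m(h^\beta)$ and $\bar v\ge h^N$.

**The first term.** Take $h\asymp n^{-1/(2\beta+r)}$ and the largest dyadic $v\le\bar v$. Let $S=\{1,\dots,r\}$, and let $\mathcal A$ range over all sets of cells inside $\prod_{i\le r}[0,\ell_i]$.

Changing the membership of one cell gives an $n$-sample divergence $O(nt^2h^r)$. This is at most $1/2$ if the constant in $h$ is small. For each such cell $Q$, consider the set
$$\{x:\ x_S\in Q\cap G^r,\ x_i\le\ell_i\text{ for }r<i\le N\}.$$
On it, $|f|\ge t$, and the sign of $f$ records whether $Q\in\mathcal A$. These sets are disjoint and have total mass at least $3^{-r}v$. Assouad's lemma [12, Ch. 2] bounds the MEMR below by a multiple of $tv\asymp\epsilon\,m(\epsilon)$.

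**The second term.** Let $w\in[h,1/2]$ be dyadic, and let $\mathcal A$ consist of all cells in $\prod_{i<r}[0,\ell_i]\times[0,w]$. For $j=N+2,\dots,d$, let $f^{(j)}$ be (5) with $x_S=(x_1,\dots,x_{r-1},x_j)$. For $j\ne j'$, consider the set
$$\{x_i\in[0,\ell_i]\cap G\text{ for }i\le N,\quad x_j\in[0,w]\cap G,\quad x_{j'}>w\}.$$
It has mass $\gtrsim vw$, and on it $f^{(j)}\le-2t$ and $f^{(j')}\ge t$. So the excess risks of any fixed classifier under these two models sum to at least a multiple of $tvw$.

By (4), the $n$-sample divergence of model $j$ from the model with $\mathcal A=\emptyset$ is $O(nt^2w\max\{v,h^{r-1}\})$. There are at least four candidates $j$, and the logarithm of their number is $\gtrsim\log d$. Fano's lemma [12, Ch. 2] therefore bounds the MEMR below by a multiple of $tvw$, provided that
$$w\max\{v,h^{r-1}\}\le H:=c_3\lambda h^{-2\beta}\tag{6}$$
for a small constant $c_3$.

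Given $0<s\le\lambda^{\beta/(2\beta+r)}$, choose a dyadic $h\le1/2$ with $h^\beta\asymp s$ and $H\ge h^r$. Let $v$ be the largest dyadic number not exceeding $\min\{\bar v,H/h\}$. Let $w$ be the largest one not exceeding $\min\{1/2,H/\max(v,h^{r-1})\}$. Then $v\ge h^N$, $w\ge h$, and (6) holds. Using $H\ge h^r$ once more,
$$vw\gtrsim\min\{v,\ H,\ Hvh^{1-r}\}\gtrsim\min\{\bar v,\ H,\ H\bar vh^{1-r}\}.$$
Hence $tvw\gtrsim s\,m(s)\min\{1,\lambda/(s^2\tau(s))\}$. Taking the supremum over $s$ completes the proof. ∎

### 3.2. Proof of Theorem 2.2

We first check that $\lambda$ may be replaced by $\bar\lambda\le1$. If they differ, then $\bar\lambda=J\epsilon^{2+r/\beta}$ with $J=n^{1/(\rho\beta)}$. In the supremum defining $\Psi(\bar\lambda)$, values $t\le\epsilon$ contribute at most $\epsilon m(\epsilon)$. The remaining values satisfy $\epsilon<t\le J\epsilon$ and contribute at most
$$\bar\lambda\,m(t)\,t^{-1-(r-1)/\beta}\le\epsilon\,m(\epsilon)\,J^{1+\alpha}\epsilon^{1/\beta}\le\epsilon\,m(\epsilon),$$
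because $2\beta+r<4\beta$. **In the rest of this subsection, $\lambda$ stands for $\bar\lambda$.**

Fix $\theta\in\Theta$, with joint law $P$ and $f\in\mathcal G_{U^*}$, $|U^*|=kr$. Write $\mu=\bigotimes_j\mu_j$. Pointwise statements about $x$ refer to the support of $\mu$. For functions of at most $2kr$ coordinates, Assumption 2 lets us pass between $P$ and $\mu$.

Let $E_j$ denote integration against $\mu_j$. The ANOVA components of a function $g$ are
$$g_T=\prod_{j\in T}(\mathrm{Id}-E_j)\prod_{j\notin T}E_j\,g.$$
They sum to $g$, and $E_jg_T=0$ for $j\in T$. If $g\in\mathcal G_U$, then $g_T=0$ unless $T\subseteq U$ and $|T|\le r$, and each $g_T$ has bounded Hölder norm on $[0,1]^T$.

We begin with a standard Remez-type fact.

**Lemma 1.** *Let $|T|\le r$ and $0<u\le1$. Let $R\subseteq[0,1]^T$ be a box with sides at most $3u$ and $\mu_T(R)\gtrsim u^{|T|}$. If $g$ has bounded $\beta$-Hölder norm, then $|g|\ge L^{-1}\sup_R|g|-Lu^\beta$ on at least half of the $\mu_T$-mass of $R$. In particular,*
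$$\sup_R|g|\lesssim u^\beta+\mu_T(R)^{-1}\int_R|g|\,d\mu_T.$$

*Proof.* On $R$, the function $g$ is within $O(u^\beta)$ of a polynomial of degree less than $\beta$. Rescale $R$ to the unit cube. The normalized restriction of $\mu_T$ then has bounded density. By compactness, the volume of $\{|\pi|\le s\}$ tends to zero with $s$, uniformly over polynomials $\pi$ of that degree with $\sup|\pi|=1$. The claim follows. ∎

For a function $\varphi$ of $x$, define the population field
$$\Gamma_S[\varphi](Q)=h^{-r}\max_{\phi\in\mathcal M_Q}|P(\varphi\phi)|.$$
The next lemma localizes the argument by which Stone [11] controls ANOVA components in $L_2$. For pointwise results in high-dimensional additive models, see Gregory, Mammen and Wahl [9].

**Lemma 2** (local stability). *Let $r\le|U|\le2kr$ and $g,g'\in\mathcal G_U$. Put $\Delta=g-g'$ and $\xi_S=\Gamma_S[\Lambda(g)-\Lambda(g')]$. Then, for every $T$ and $x$,*
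$$|\Delta_T(x)|\lesssim h^\beta+\sum_{S\subseteq U}\ \sum_{B\subseteq S\cap T}\langle\xi_S\rangle_B(x).$$

*Proof.* Write $\Lambda(g)-\Lambda(g')=w\Delta$ with a function $w\asymp1$. For $B\subseteq U$ with $|B|\le r$, let $I=\{z:z_B\in W_B(x)\}$, so that $\mu(I)\asymp h^{|B|}$. Let $\|\cdot\|_B$ be the $L_2$ norm of the product measure $\mu(\cdot\mid I)$, and put $u_B=\max_T\|\Delta_T\|_B$. We claim that
$$u_B\lesssim h^\beta+\Xi+\sum_{B'\subsetneq B}u_{B'},\qquad\Xi:=\sum_{S:\,B\subseteq S\subseteq U}\langle\xi_S\rangle_B(x).\tag{7}$$

Split $\Delta=F+H$ with $F=\sum_{T\supseteq B}\Delta_T$. If $T\not\supseteq B$, then $\|\Delta_T\|_B=\|\Delta_T\|_{B\cap T}$. Hence these components, and also $H$, have norm $\lesssim\sum_{B'\subsetneq B}u_{B'}$.

Two distinct supersets of $B$ differ in a coordinate outside $B$. The components of $F$ are therefore orthogonal under $\mu(\cdot\mid I)$, and $\|\Delta_T\|_B\le\|F\|_B$ for $T\supseteq B$. Moreover,
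$$h^{|B|}\|F\|_B^2\lesssim\int_IwF^2\,dP\le\sum_{T\supseteq B}\Big|\int_Iw\Delta\,\Delta_T\,dP\Big|+Lh^{|B|}\|F\|_B\|H\|_B.$$

For each nonzero $\Delta_T$ in the sum, choose $S$ with $T\subseteq S\subseteq U$. On each $S$-cell $Q\subseteq I$ of positive mass, replace $\Delta_T$ by a Taylor polynomial $\pi_Q$. The total error is $O(h^{|B|+\beta}(\|F\|_B+\|H\|_B))$. By equivalence of norms on polynomials,
$$\Big|\int_Qw\Delta\,\pi_Q\,dP\Big|\lesssim h^r\xi_S(Q)\sup_Q|\pi_Q|.$$

Enlarge $Q$ to a box $Q^+\subseteq I$ by using $W_B(x)$ in the coordinates $B$ and adding the neighboring intervals in the others. Assumption 2 gives $\mu_S(Q^+)\gtrsim h^r$, and these boxes have bounded overlap. By Lemma 1,
$$\sum_Qh^r\sup_Q|\pi_Q|^2\lesssim h^{|B|}\big(h^{2\beta}+\|F\|_B^2\big).$$
The Cauchy–Schwarz inequality now gives
$$\|F\|_B^2\lesssim(\|F\|_B+h^\beta)(h^\beta+\|H\|_B+\Xi),$$
which proves (7). Finally, Lemma 1 on $W_T(x)$ gives $|\Delta_T(x)|\lesssim h^\beta+u_T$. Iterating (7) proves the lemma. ∎

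For either subsample and $r\le|U|\le2kr$, define the noise field
$$\zeta_S^U(Q)=1\wedge\Big(h^{-r}\sup_{g\in\mathcal G_U}\max_{\phi\in\mathcal M_Q}\big|(P_n-P)[(Z-\Lambda(g))\phi]\big|\Big).$$
Put $\xi^g_S=\Gamma_S[\eta-\Lambda(g)]$. Since $\xi_S^g\lesssim1$, every $g\in\mathcal G_U$ satisfies
$$\widehat\xi^{\,g}_S\le\xi^g_S+\zeta^U_S,\qquad\xi^g_S\lesssim\widehat\xi^{\,g}_S+\zeta^U_S.\tag{8}$$

**Lemma 3.** *(a) With $\bar n=n'h^r$, there is a constant $c_4>0$ such that $\mathbb E\exp\{c_4\bar n\,\zeta_S^U(Q)^2\}\le e$.*

*(b) For the mesh of Step 1 and a large constant $A$, with probability $1-O(n^{-1-\alpha})$ we have $\zeta_S^U\in\mathcal D(A)$ for all $S$ and $U$.*

*Proof.* (a) The functions $(Z-\Lambda(g))\phi$ form a uniformly bounded class with sup-norm entropy $O(u^{-r/\beta})$ at scale $u$ [13, Thm. 2.7.1]. Since $r/\beta<2$, the entropy integral is finite.

Let $N_Q$ be the number of observations in $Q$, so that $\mathbb EN_Q\lesssim\bar n$. Let $1\le s\le\bar n$. Given $N_Q$, Dudley's bound and McDiarmid's inequality show that the conditionally centered sums over the class are uniformly $O(\sqrt{N_Qs})$, with probability at least $1-e^{-s}$. Bernstein's inequality gives $|N_Q-\mathbb EN_Q|\lesssim\sqrt{\bar ns}$ with probability at least $1-2e^{-s}$. Thus
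$$\mathbb P\big(\zeta_S^U(Q)>L\sqrt{s/\bar n}\,\big)\le3e^{-s}.$$
For $s>\bar n$ this is trivial, because $\zeta_S^U\le1$. This proves (a). The same proof works if the sample size is Poisson with mean $n'$ and $P_n$ is still normalized by $n'$.

(b) Work first with the Poisson sample. Fix $U$, $S$ and $j\in S$. The variables $V_Q=c_4\bar n\,\zeta_S^U(Q)^2$ are then independent. Group the cells into $M^{r-1}$ lines in direction $j$. For a set $\mathcal J$ of cells with $i_\ell$ members on line $\ell$, define the model selection penalty (cf. [4])
$$\operatorname{pen}(\mathcal J)=(r+2)\sum_\ell i_\ell\log(eM/i_\ell).$$
Both $\binom Mi$ and $e^i$ are at most $(eM/i)^i$, and $(eM/i)^i\ge eM$ for $1\le i\le M$. Hence
$$\mathbb E\sum_{\mathcal J}\exp\Big\{\sum_{Q\in\mathcal J}V_Q-\operatorname{pen}(\mathcal J)\Big\}\le\big(1+M(eM)^{-r}\big)^{M^{r-1}}\le e.$$
So, with probability at least $1-e^{1-s}$, every $\mathcal J$ satisfies $\sum_{\mathcal J}V_Q\le\operatorname{pen}(\mathcal J)+s$.

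On this event, let $\mathcal J$ maximize $\sum_{\mathcal J}V_Q-2\operatorname{pen}(\mathcal J)$. Comparison with the empty set gives $\sum_{\mathcal J}V_Q\le2s$. Let $b$ be the restriction of $\zeta_S^U$ to $\mathcal J$, and let $a=\zeta_S^U-b$. Then $\int b^2\lesssim s/n$.

By maximality and subadditivity of the penalty, any $i$ cells on one line outside $\mathcal J$ satisfy $\sum V_Q\le2(r+2)i\log(eM/i)$. The $i$th largest value of $a$ on a line is therefore $O(\sqrt{\log(eM/i)/\bar n})$. Its $L_\rho$ norm on that line is $O(\bar n^{-1/2})=O(\delta)$.

Conditioning the Poisson sample size to equal $n'$ multiplies failure probabilities by at most $e\sqrt{n'}$. There are $d^{O(1)}$ choices of $(U,S,j)$, and $n\lambda\gtrsim\log(nd)$. Taking $s=Ln\lambda$ proves (b). ∎

Call $T$ *omitted* if $T\subseteq U^*$, $|T|\le r$ and $T\not\subseteq\widehat U$. For each omitted $T$, fix a coordinate $j=j(T)\in T\setminus\widehat U$.

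**Lemma 4.** *On the event of Lemma 3(b), each omitted $T$ admits nonnegative functions $a,b$ of $x_T$ such that*
$$|f_T|\le a+b,\qquad\sup_{x_{T\setminus j}}\|a\|_{L_\rho(\mu_j)}\lesssim\epsilon,\qquad\|b\|_{L_2(\mu_T)}^2\lesssim\lambda.\tag{9}$$

*Proof.* Since $\xi^f=0$, (8) shows that $f$ satisfies the constraints of Step 1. So some $g\in\mathcal G_{\widehat U}$ satisfies them too. Put $U=\widehat U\cup U^*$. By (8), $\xi^g_S\in\mathcal D(L)$ for all $S$. As $g_T=0$, Lemma 2 gives
$$|f_T(x)|\lesssim\delta+\sum_{S\subseteq U}\sum_{B\subseteq S\cap T}\langle\xi^g_S\rangle_B(x).$$

Consider one summand. If $j\in B$, decompose $\xi_S^g\le a'+b'$ along $j$. By Jensen's inequality and Fubini's theorem, $\langle a'\rangle_B$ has $L_\rho(\mu_j)$ norm $O(\delta)$ on every line in direction $j$.

If $j\notin B$, then $B\ne S$, since $B=S$ would force $S=T\ni j$. Decompose along a coordinate in $S\setminus B$. Then $\langle a'\rangle_B\lesssim\delta$ everywhere.

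In both cases $\|\langle b'\rangle_B\|_{L_2(\mu)}^2\lesssim\lambda$. Summing gives (9) with $\delta$ in place of $\epsilon$. If $\delta>\epsilon$, then $\delta=\sqrt\lambda$, and $a$ can be absorbed into $b$. ∎

Let $t_0$ solve $t_0^2m(t_0)=\lambda$, and put
$$t_1=\lambda^{\frac\beta{2\beta+r-1}},\qquad t_2=\lambda^{\frac\beta{2\beta+r}},\qquad t_*=\max\{\epsilon,\min(t_0,t_1)\}.$$
The number $\min(t_0,t_1)$ solves $t^2\tau(t)=\lambda$ and is at most $t_2$. Therefore
$$t_*m(t_*)\le\epsilon m(\epsilon)+\Psi(\lambda),\qquad\frac{\lambda\,m(t)}{t\,\tau(t)}\lesssim\Psi(\lambda)\quad\text{for }t_*\le t\le Lt_2.\tag{10}$$

Call a nonnegative function $G$ of the coordinates $\widehat U\cup U^*$ *negligible* if
$$G\lesssim\epsilon+t_1\qquad\text{and}\qquad\|(G-L\epsilon)_+\|_{L_2(\mu)}^2\lesssim\lambda.$$
This property is preserved by bounded sums and by integrating out coordinates. A negligible $G$ satisfies
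$$\mu(G>Lt)\lesssim m(t)\quad\text{for }t\ge t_*,\qquad\int|f|\,\mathbb I\{|f|\le L'G\}\,dP\lesssim t_*m(t_*).\tag{11}$$
Indeed, if $t_1\le t_0$, then $G\lesssim t_*$, and both claims follow from Assumption 1. If $t_0<t_1$, then $\lambda/t^2\le m(t)$ for $t\ge t_*$, and Chebyshev's inequality gives the first claim. For the second, the region $|f|\lesssim t_*$ contributes $O(t_*m(t_*))$. On the rest of the domain of integration, $|f|\lesssim(G-L\epsilon)_+^2/t_*$, which contributes $O(\lambda/t_*)=O(t_*m(t_*))$.

**Lemma 5.** *If (9) holds, then:*

1. *$|f_T|\lesssim t_2$;*
2. *$E_j|f_T|$ is negligible;*
3. *for $0<t\lesssim1$ and every $x_{T\setminus j}$,*
$$\mu_j(|f_T|\ge t)\lesssim(\epsilon/t)^\rho+t^{-(r-1)/\beta}\mu(b\ge t/L).$$

*Proof.* For part 1, apply Lemma 1 on a box of radius $u=t_2^{1/\beta}$ in all coordinates of $T$. This gives
$$|f_T|\lesssim u^\beta+\epsilon u^{-1/\rho}+\sqrt\lambda\,u^{-r/2}.$$
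The first and last terms equal $t_2$. Since $n\lambda\ge n^{1/(\rho\beta)}$, the middle term is at most $\epsilon n^{1/(\rho(2\beta+r))}\le t_2$.

For part 2, we have $E_j|f_T|\le L\epsilon+E_jb$, which gives the $L_2$ requirement. Next apply Lemma 1, for each fixed $x_j$, on a box of radius $u=t_1^{1/\beta}$ in the coordinates $T\setminus j$. Integrating over $x_j$ gives
$$E_j|f_T|\lesssim u^\beta+\epsilon+\sqrt\lambda\,u^{-(r-1)/2}=2t_1+\epsilon.$$

For part 3, let $R$ be a box about $x_{T\setminus j}$ whose radius is a small multiple of $t^{1/\beta}$. Then $\mu(R)\gtrsim t^{(r-1)/\beta}$. If $|f_T(x_{T\setminus j},x_j)|\ge t$, Lemma 1 shows that $|f_T(\cdot,x_j)|\ge2t/L$ on half of the mass of $R$. At those points, $a\ge t/L$ or $b\ge t/L$. Integrating over $x_j$ and applying Markov's inequality to $a$ gives
$$\mu(R)\,\mu_j(|f_T|\ge t)\lesssim\mu(R)(\epsilon/t)^\rho+\mu(b\ge t/L).\qquad∎$$

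We can now prove the theorem.

*Proof of Theorem 2.2.* The failure probability in Lemma 3(b) is $O(n^{-1-\alpha})=O(\epsilon m(\epsilon))$. So we may condition on a first subsample for which (9) holds. Write $U=\widehat U$, and let $f^0$ be $f$ with the coordinates outside $U$ integrated out against $\mu$. Then $f^0\in\mathcal G_U$ and $f-f^0=\sum_{T\text{ omitted}}f_T$. From now on, all fields refer to Step 2.

**Pointwise error.** We have $\Gamma_S[\Lambda(f^0)-\Lambda(\widehat g_x)]\le\xi_S^{f^0}+\xi_S^{\widehat g_x}$. Combining Lemma 2, (8) and the minimizing property of $\widehat g_x$ gives
$$|\widehat f(x)-f^0(x)|\lesssim G_1(x)+G_2(x),\qquad G_1(x)=\epsilon+\|\zeta^U\|_{U,x},\qquad G_2(x)=\|\xi^{f^0}\|_{U,x}.$$
Lemma 3(a) and Jensen's inequality give $\mathbb EG_1(x)^\rho\lesssim\epsilon^\rho$.

For $S\subseteq U$ we have $j(T)\notin S$. Assumption 2 therefore gives
$$\xi^{f^0}_S(Q)\lesssim\sum_{T\text{ omitted}}h^{-r}\int_{\{x_S\in Q\}}E_{j(T)}|f_T|\,d\mu.$$
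By part 2 of Lemma 5 and Jensen's inequality, $\xi_S^{f^0}\lesssim\epsilon+t_1$ and $\int(\xi_S^{f^0}-L\epsilon)_+^2\,dz\lesssim\lambda$. The window averages $\langle\cdot\rangle_B$ preserve both bounds up to constants, so $G_2$ is negligible.

Put $G_3=\max_{T\text{ omitted}}|f_T|$, with $G_3=0$ if nothing is omitted. If $\widehat C_n(x)\ne C^*(x)$, then $|f(x)|\le|\widehat f(x)-f(x)|$. Hence the conditional excess risk is at most a constant times $\mathcal I_1+\mathcal I_2+\mathcal I_3$, where
$$\mathcal I_i=\mathbb E\int|f|\,\mathbb I\{|f|\le LG_i\}\,dP.$$
Markov's inequality and Assumption 1 give
$$\mathcal I_1\lesssim\sum_{i\ge0}2^i\epsilon\,m(2^i\epsilon)\,2^{-i\rho}\lesssim\epsilon m(\epsilon),$$
because $\rho>1+\alpha$. By (11), $\mathcal I_2\lesssim t_*m(t_*)$.

**The omitted components.** We first show that $f^0$ inherits the noise condition above the scale $t_*$:
$$\mu(|f^0|\le L't)\lesssim m(t)\qquad\text{for }t\ge t_*.\tag{12}$$
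The function $G(x_U)=\int|f-f^0|\,d\mu_{U^*\setminus U}$ is negligible, by part 2 of Lemma 5. By (11), the set $\{G>Lt\}$ has mass $O(m(t))$. If $G(x_U)\le Lt$ and $|f^0(x_U)|\le L't$, then $|f|\le(2L+L')t$ with conditional $\mu$-probability at least $1/2$. Assumption 1 now gives (12).

On $\{|f|\le LG_3,\ t\le G_3<2t\}$, both $|f|$ and $|f^0|$ are $O(t)$. Thus
$$\mathcal I_3\lesssim t_*m(t_*)+\sum_{T\text{ omitted}}\ \sum_tt\,\mu(|f^0|\le L't,\ |f_T|\ge t).$$
Here $t$ runs over $t_*,2t_*,4t_*,\dots$ up to $Lt_2$, by part 1 of Lemma 5.

The event $\{|f^0|\le L't\}$ does not involve $x_{j(T)}$. Using (9) and (12), each probability in the sum is at most a constant times
$$m(t)(\epsilon/t)^\rho+\mu(b\ge t/2).$$
Using part 3 of Lemma 5 and (12), it is also at most a constant times
$$m(t)(\epsilon/t)^\rho+m(t)\,t^{-(r-1)/\beta}\mu(b\ge t/L).$$
Taking the smaller of the two bounds,
$$\mu(|f^0|\le L't,\ |f_T|\ge t)\lesssim m(t)(\epsilon/t)^\rho+\frac{m(t)}{\tau(t)}\,\mu(b\ge t/L).$$
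After multiplication by $t$, the first terms sum to $O(\epsilon m(\epsilon))$. Since $\sum_tt^2\mu(b\ge t/L)\lesssim\|b\|_2^2\lesssim\lambda$, the second terms sum to at most a constant times
$$\max_{t_*\le t\le Lt_2}\frac{\lambda\,m(t)}{t\,\tau(t)}.$$
By (10), $\mathcal I_1+\mathcal I_2+\mathcal I_3\lesssim\epsilon m(\epsilon)+\Psi(\lambda)$, as required. ∎

### 3.3. Proof of Proposition 1

Under either class, the conditional density of $X_j$ given any subset of the other coordinates is an average of full conditional densities. It therefore lies in $[1/\kappa_0,\kappa_0]$. By the chain rule, the density of $X_U$ lies in $[\kappa_0^{-|U|},\kappa_0^{|U|}]$ under each class, and hence under their mixture. Taking $|U|=1$ gives the conditions on $\mu_j$ and shows that the density of $\mu_U$ lies in the same interval. The ratio of the two densities lies in $[\kappa_0^{-2|U|},\kappa_0^{2|U|}]$, and $|U|\le2kr$. ∎

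## References

[1] F. Abramovich. Classification by sparse generalized additive models. *Electron. J. Stat.* 18, 2024.

[2] F. Abramovich and V. Grinshtein. High-dimensional classification by sparse logistic regression. *IEEE Trans. Inform. Theory* 65, 2019.

[3] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 2007.

[4] L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.* 3, 2001.

[5] T. T. Cai and L. Zhang. High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. R. Stat. Soc. B* 81, 2019.

[6] T. T. Cai and L. Zhang. A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Ann. Statist.* 49, 2021.

[7] E. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35, 2007.

[8] J. Fan and Y. Gu. Factor augmented sparse throughput deep ReLU neural networks for high dimensional regression. arXiv:2210.02002.

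[9] K. Gregory, E. Mammen and M. Wahl. Statistical inference in sparse high-dimensional additive models. arXiv:1603.07632.

[10] A. Nemirovski. Topics in non-parametric statistics. *Lecture Notes in Math.* 1738, Springer, 2000.

[11] C. J. Stone. The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.* 22, 1994.

[12] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[13] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[14] S. Wang and Z. Shang. Minimax optimal high-dimensional classification using deep neural networks. arXiv:2303.02470.

[15] Y. Yang and S. T. Tokdar. Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.* 43, 2015.

[16] Z. Zhang, L. Shi and D.-X. Zhou. Optimal convergence rates of deep neural network classifiers. arXiv:2506.14899.
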